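# Bootstrap Bands for Time-Varying Coefficients With Bounded Longitudinal Data, and Gaussian Approximation of Maxima at the Log-Cubed Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when resampling subjects gives correct simultaneous bands for kernel-smoothed time-varying coefficients, with no model for the dependence within subjects. Let $h\to0$ be the bandwidth and $L=\lceil\log(1/h)\rceil$. Assume bounded data, Hölder coefficients, and nondegenerate design matrices and variances. The bootstrap is consistent if the $L$ most heavily measured subjects can together move the estimate by only $o(L^{-1/2})$ standard errors. For dense, equally spaced visits, however unbalanced, this condition is also necessary for consistency over all such models. In the balanced case it reads $n/\log^3(1/h)\to\infty$.

The main tool is a general inequality. For a sum of independent centered vectors in $R^p$ with entries bounded by $B$, the expected maximum after any fixed shift is within $300B\log p$ of its Gaussian counterpart. This holds for every number of summands and every covariance matrix. For bounded entries with average variances bounded below, it follows that $\log^3p=o(n)$ suffices for the central limit theorem over rectangles and for the bootstrap of the maximum norm.

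*Key words and phrases:* Varying-coefficient models; Longitudinal data; Simultaneous bands; Bootstrap; High-dimensional central limit theorem; Log-concavity.

## 1 Introduction

In a longitudinal study of $n$ independent subjects, subject $i$ supplies an outcome $Y_{ij}$ and a covariate $X_{ij}\in R^{k+1}$ at times $t_{ij}$, $j=1,\ldots,n_i$. Hoover, Rice, Wu and Yang (1998) studied smoothing estimates for the model

$$Y_{ij}=X_{ij}^T\beta(t_{ij})+\epsilon_{ij},\qquad \epsilon_{ij}=\epsilon_i(t_{ij}),\tag{1.1}$$

leaving the structure of the error process unspecified. Under their regularity conditions, the kernel estimate is consistent exactly when $\max_i n_i/N\to0$, where $N=\sum_i n_i$. They measured variability by resampling whole subjects and left open the theory of this bootstrap, including its use for simultaneous bands. We look for the counterpart, for bands, of their consistency criterion.

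Wu, Chiang and Hoover (1998) built conservative bands from pointwise limits. Later constructions use a tight Gaussian limit for dense data (Degras, 2011; Zhu, Li and Kong, 2012) or an extreme value limit for sparse data (Ma, Yang and Carroll, 2012). Mostafaiy and Dawood (2026) treat a subject-level multiplier bootstrap for a quadratic statistic. When the dependence is unrestricted, no limit need exist. A densely observed error process can then encode an arbitrary random vector whose dimension $p$ is of order $1/h$.

The problem therefore contains that of approximating the maximum of a sum of $n$ independent vectors with arbitrary covariance. Chernozhukov, Chetverikov and Kato (2013, 2017a) obtained Gaussian and bootstrap approximations when $\log^7p=o(n)$, and conjectured that the power could be lowered to three. Deng and Zhang (2020) reached the power five for the bootstrap, and Chernozhukov, Chetverikov, Kato and Koike (2022) reached it for Gaussian approximation. These are the weakest conditions we know of for unrestricted covariance.

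The power three cannot be improved for Gaussian approximation (Fang and Koike, 2021). It has been attained, up to factors of $\log n$, when the smallest eigenvalue of the covariance is bounded below (Chernozhukov, Chetverikov and Koike, 2023). That assumption fails for a smoothed curve on a fine grid. Deng (2020) weakened the sample size requirement in a different way, by inflating the critical value.

We prove that the power three suffices for bounded vectors with coordinate variances bounded below, whatever their correlations. Exponential tails cost an additional factor $\log^2n$. From this we obtain an explicit design condition for the subject bootstrap, and we show that it is necessary for dense, equally spaced visits.

The proof starts from Lindeberg's replacement method and the soft maximum, as in Chatterjee (2006) and the papers above. We add two ingredients. First, the partial derivatives of a Gaussian-smoothed soft maximum are log-concave and sum to one. This bounds its third derivative by a Fisher information. Second, a small perturbation of each summand offsets an error of that size, and all the perturbations together cost only a multiple of $\log p$.

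Section 2 defines the bands. Section 3 states the results for maxima, and Section 4 states those for model (1.1). Section 5 discusses what remains open. All proofs are in Section 6.

## 2 Bands by Resampling Subjects

### 2.1 Kernel Estimates

The times $t_{ij}\in[0,1]$ are treated as fixed. Let $K$ be a symmetric Lipschitz probability density supported on $[-1,1]$, and put $K_{ij}(t)=K\{(t-t_{ij})/h\}$. The estimate of Hoover et al. is

$$\hat\beta(t)=\hat A(t)^{-1}\sum_{i,j}K_{ij}(t)X_{ij}Y_{ij},\qquad \hat A(t)=\sum_{i,j}K_{ij}(t)X_{ij}X_{ij}^T.\tag{2.1}$$

We set it to zero if $\hat A(t)$ is singular. With $A(t)=E\hat A(t)$, the smoothed coefficient curve is

$$\beta_h(t)=A(t)^{-1}\sum_{i,j}K_{ij}(t)E(X_{ij}Y_{ij}).$$

### 2.2 Bootstrap Bands

Draw $n$ subjects with replacement, and let $W_i$ be the number of times subject $i$ is drawn. Let $\hat\beta^*$ be (2.1) with both sums weighted by $W_i$. For a fixed component $l$, define

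$$T=\sup_{0\le t\le1}|\hat\beta_l(t)-\beta_{h,l}(t)|,\qquad T^*=\sup_{0\le t\le1}|\hat\beta^*_l(t)-\hat\beta_l(t)|.$$

Write $P^*$ for probability given the data, and $\hat c_\alpha$ for the $(1-\alpha)$ quantile of $T^*$ under $P^*$. The band is $\hat\beta_l(t)\pm\hat c_\alpha$.

### 2.3 A Design Index

Let $m_i(t)=\#\{j:|t_{ij}-t|\le h\}$ and $m_i=\sup_t m_i(t)$. Number the subjects so that $m_1\ge m_2\ge\cdots$, with $m_i=n_i=0$ for $i>n$. Put

$$L=\lceil\log(1/h)\rceil,\qquad M=\sup_t\sum_i m_i(t),\qquad V=\sup_t\sum_i m_i(t)^2,$$

$$m_+=m_1+\cdots+m_L,\qquad Q=m_+\sqrt{L/V}.\tag{2.2}$$

**Remark 2.1.** The index $Q$ depends only on the visit times and the bandwidth. Under the assumptions of Section 4, the standard error of the linearized estimate has order $\sqrt V/M$. The first $L$ subjects can move it by order $m_+/M$ at most. Thus $Q\to0$ says that their joint influence is $o(L^{-1/2})$ standard errors.

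## 3 Maxima of Sums of Independent Vectors

Let $\xi_1,\ldots,\xi_n$ be independent mean zero vectors in $R^p$, $p\ge2$, not necessarily identically distributed. Let $S=\sum_i\xi_i$, and let $Z$ be centered Gaussian with the covariance of $S$, which may be singular. We write $\|\cdot\|$ for the maximum norm. In this section $C$ is an absolute constant.

**THEOREM 1.** *If $\|\xi_i\|\le B$ for all $i$, then for every $y\in R^p$,*

$$\Big|E\max_j(S_j+y_j)-E\max_j(Z_j+y_j)\Big|\le300\,B\log p.\tag{3.1}$$

For the next two results, suppose also that $\mathrm{Var}(S_j)\ge\sigma^2>0$ for all $j$, and put

$$\delta=B(\log p)^{3/2}/\sigma.$$

**COROLLARY 1.** *For every product of intervals $\mathcal R\subset R^p$,*

$$|P(S\in\mathcal R)-P(Z\in\mathcal R)|\le C\delta^{1/2}.$$

**THEOREM 2.** *Let $S^*=\sum_i(W_i-1)\xi_i$, with the resampling counts of Section 2.2. Then*

$$E\sup_x\big|P^*(\|S^*\|\le x)-P(\|Z\|\le x)\big|\le C\delta^{1/6}.$$

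**COROLLARY 2.** *Suppose that $\|\xi_i\|\le B$ is weakened to $E\exp(|\xi_{ij}|/B)\le2$ for all $i,j$. Then Theorems 1 and 2 and Corollary 1 hold with $CB\log(2n)$ in place of $B$.*

When $B$ is fixed and $\sigma^2$ has order $n$, the condition $\delta\to0$ is $\log^3p=o(n)$.

**Remark 3.1.** The order of (3.1) cannot be reduced. Index $p=2^n$ coordinates by $v\in\{-1,1\}^n$, and let $\xi_{iv}=\chi_iv_i$ with independent random signs $\chi_i$. At $y=0$ the two expectations are $n$ and $n\sqrt{2/\pi}$.

**Remark 3.2.** A special case of (3.1) is that the Gaussian and Bernoulli averages of a $p$-point subset of $[-1,1]^n$ differ by at most $300\log p$. The comparison of Talagrand (2002) gives a bound that grows as a power of $n$ in this setting.

## 4 Asymptotic Coverage of the Bands

### 4.1 Assumptions

Limits are taken along a sequence of studies with $h\to0$. The design, the function $\beta$ and the distributions may all change along the sequence. The dimension $k$, the kernel and the positive constants $c_0,C_0,\nu$ stay fixed.

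A1. *Subjects are independent, $E(X_{ij}\epsilon_{ij})=0$, $\|X_{ij}\|\le C_0$ and $|\epsilon_{ij}|\le C_0$.*

A2. *$\|\beta(t)-\beta(t')\|\le C_0|t-t'|^\nu$ for all $t,t'$.*

A3. *The smallest eigenvalue of $A(t)$ is at least $c_0M$ for all $t$.*

A4. *$\sum_i\mathrm{Var}\,\xi_i(t)\ge c_0V$ for all $t$, where $\xi_i(t)$ is the $l$th component of $MA(t)^{-1}\sum_jK_{ij}(t)X_{ij}\epsilon_{ij}$.*

Assumption A4 says that the variance has its largest possible order. It corresponds to a positive local covariance $\rho_\epsilon(t)$ in the risk expansion of Hoover et al. No continuity, stationarity or mixing of the errors is assumed, and subjects may have different distributions.

### 4.2 Conditions for Correct Coverage

**THEOREM 3.** *Suppose that A1 through A4 hold and $Q\to0$. Then*

$$\sup_x|P^*(T^*\le x)-P(T\le x)|\to0\quad\text{in probability},\tag{4.1}$$

*and*

$$P(T\le\hat c_\alpha)\to1-\alpha\quad\text{for every }\alpha\in(0,1).\tag{4.2}$$

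*If also $\sup_t|\beta_{h,l}(t)-\beta_l(t)|=o(M^{-1}\sqrt{V/L})$, the band covers $\beta_l$ with probability tending to $1-\alpha$.*

*These conclusions remain true with $E\exp(|\epsilon_{ij}|/C_0)\le2$ in place of $|\epsilon_{ij}|\le C_0$, provided that $m_1L^{3/2}\log(2n)=o(\sqrt V)$.*

**THEOREM 4.** *Let $t_{ij}=(j-\frac12)/n_i$, where $n_1\ge\cdots\ge n_n\ge L^2/h$. The following are equivalent.*

*(a) The visit counts satisfy*

$$\frac{\sqrt L\,(n_1+\cdots+n_L)}{(n_1^2+\cdots+n_n^2)^{1/2}}\to0.\tag{4.3}$$

*(b) Property (4.1) holds for every sequence of models that satisfies A1 through A4 with some constants.*

*(c) Property (4.2) holds for every such sequence.*

*If the $n_i$ are equal, (4.3) means $n/L^3\to\infty$. If they are equal, $n\to\infty$ and $n=O(L^3)$, then for any $\alpha,\gamma\in(0,1)$ there is a sequence of models satisfying A1 through A4, with identically distributed subjects, for which $\limsup P(T\le\hat c_\alpha)\le\gamma$.*

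**Remark 4.1.** The counterexamples have $k=0$, $X\equiv1$ and $\beta\equiv0$, so the failure is not caused by smoothing bias. Their error processes depend on $h$.

**Remark 4.2.** If the $n_i$ are bounded, then $m_+=O(L)$ and $V\ge M\ge Nh$. Hence $Q\to0$ whenever $nh/\log^3(1/h)\to\infty$.

**Remark 4.3.** For balanced designs with the usual polynomial bandwidths, the earlier bounds cited in Section 1 are already strong enough to justify the bootstrap. Theorem 4 locates the exact boundary. This matters when a small group of intensively followed subjects carries most of the variance, even if $n$ itself is large.

## 5 Discussion

### 5.1 Other Designs

Theorem 3 covers sparse, dense and mixed designs, but necessity is proved only for the designs of Theorem 4. Sparse visits limit the dependence between distant windows, so a weaker condition may suffice there. For unbalanced designs, our counterexample gives different subjects different error distributions. Requiring a common distribution may also change the boundary.

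### 5.2 Tails, Rates and Bandwidths

We do not know whether the factor $\log(2n)$ in Corollary 2 can be removed. We do not claim that the exponents $1/2$ and $1/6$ of $\delta$ are optimal. The bandwidth is deterministic throughout, and its selection by cross-validation needs a separate analysis.

## 6 Proofs

### 6.1 The Comparison Inequality

Let $F(x)=\log\sum_je^{x_j}$ and $\pi_j(x)=e^{x_j-F(x)}$. Let $\mathcal F$ be the class of functions $f(x)=EF(x+G)$, where $G$ is any centered Gaussian vector, possibly degenerate. Every derivative of $F$ of positive order is bounded, so we may differentiate under expectations.

For $f\in\mathcal F$ and $x\in R^p$, put

$$q=\nabla f(x)=E\pi(x+G),\qquad H=\nabla^2f(x)=E\{\mathrm{diag}(\pi)-\pi\pi^T\}(x+G).$$

Then $q$ is a positive probability vector and $0\preceq H\preceq\mathrm{diag}(q)$. Define the score and the Fisher information of $q$ in the direction $u$ by

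$$s_j(u)=\partial_u\log q_j=(Hu)_j/q_j,\qquad I_x(u)=\sum_jq_js_j(u)^2=s(u)^THu.$$

Both $(Hu)_j=E\{\pi_j(u_j-\pi^Tu)\}$ and $H\,\mathrm{diag}(q)^{-1}H\preceq H$ follow from the formulas above. Hence

$$\|s(u)\|\le2\|u\|,\qquad I_x(u)\le u^THu\le\sum_jq_ju_j^2.\tag{6.1}$$

**LEMMA 1.** *Let $f\in\mathcal F$, $\|u\|,\|v\|\le1/12$ and $0\le\theta\le1$. Then, at every $x$,*

$$\|\partial_u^2q(x)\|_1\le2I_x(u),\tag{6.2}$$

$$I_{x+\theta v}(u)+I_{x+\theta v}(v)\le2\{I_x(u)+I_x(v)\},\tag{6.3}$$

$$\|q(x+u)-q(x)-Hu\|_1\le2I_x(u),\tag{6.4}$$

$$|f(x+u)-f(x)-q^Tu-\tfrac12u^THu|\le\|u\|I_x(u).\tag{6.5}$$

PROOF: Each $\pi_j$ is log-concave because $F$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973). Writing $G$ as a linear image of a standard normal vector, we conclude that $q_j$ is log-concave. Thus $\Omega_j=-\nabla^2\log q_j\succeq0$, and

$$\partial_u^2q_j=q_j\{s_j(u)^2-u^T\Omega_ju\}.$$

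These terms sum to zero, since $\sum_jq_j\equiv1$. Therefore

$$\sum_jq_j\,u^T\Omega_ju=I_x(u),\tag{6.6}$$

and (6.2) follows.

Next,

$$\partial_vI_x(u)=\sum_jq_j\{s_j(v)s_j(u)^2-2s_j(u)\,u^T\Omega_jv\}.$$

Both scores are bounded by $1/6$, and $2|u^T\Omega_jv|\le u^T\Omega_ju+v^T\Omega_jv$. By (6.6),

$$|\partial_vI_x(u)|\le\tfrac13I_x(u)+\tfrac16I_x(v),\qquad|\partial_vI_x(v)|\le\tfrac12I_x(v).$$

Along the segment from $x$ to $x+v$, the sum $I(u)+I(v)$ therefore grows by a factor of at most $e^{2/3}<2$. This proves (6.3).

Taking $v=u$ gives $\|\partial_u^2q(x+\theta u)\|_1\le4I_x(u)$. Since $\partial_u^3f=u^T\partial_u^2q$, Taylor's formula yields (6.4) and (6.5). □

In the next two lemmas, fix $f\in\mathcal F$ and $x$. Let $\xi$ have mean zero and $\|\xi\|\le b=1/200$. Let $\Gamma$ be centered Gaussian with the covariance of $\xi$, and put $J=EI_x(\xi)$. The norm of $\Gamma$ can have order $\sqrt{\log p}$, so (6.5) does not apply to it. We use the heat equation instead.

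**LEMMA 2.** $\ |Ef(x+\Gamma)-f(x)-\frac12E\xi^TH\xi|\le9bJ.$

PROOF: For $0\le t\le1$, let $f^t=Ef(\cdot+\sqrt t\,\Gamma)\in\mathcal F$, with associated $q^t,H^t,s^t,I^t$. Put $J^t=EI_x^t(\xi)$ and $\bar J=\sup_tJ^t$, which is finite by (6.1).

Let $\xi'$ be an independent copy of $\xi$. The heat equation reads $\partial_tq^t(z)=\frac12E\partial_{\xi'}^2q^t(z)$. By (6.2), $\|\partial_tq^t(z)\|_1\le EI_z^t(\xi')$. Apply this at $z=x$, and then at $z=x+\xi$ together with (6.3). Integrating in $t$ gives

$$\|q^t(x)-q^0(x)\|_1\le\bar J,\qquad E\|q^t(x+\xi)-q^0(x+\xi)\|_1\le4\bar J.$$

Combining these bounds with (6.4) for $f^t$ and $f^0$, we obtain

$$E\|H^t\xi-H^0\xi\|_1\le9\bar J.\tag{6.7}$$

Write $s^t=s^t(\xi)$, so that $\|s^t\|\le2b$. Then

$$J^t=E(s^t)^TH^t\xi\le E\sum_jq_j^0s_j^ts_j^0+18b\bar J\le\tfrac12(J^t+4b^2\bar J)+\tfrac12J+18b\bar J.$$

The last step uses $2s_j^ts_j^0\le(s_j^t)^2+(s_j^0)^2$ and $\|q^t-q^0\|_1\le\bar J$. Thus $\bar J\le J+40b\bar J$, and so $\bar J\le2J$.

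Finally, $\partial_tf^t(x)=\frac12E\xi^TH^t\xi$. By (6.7), this differs from its value at $t=0$ by at most $9b\bar J/2\le9bJ$. Integrate over $[0,1]$. □

**LEMMA 3.** *Let $w_j=s_j(\xi)-\psi_j$, where $\psi_j=\log Ee^{s_j(\xi)}$. Then $Ee^{w_j}=1$ for every $j$, and*

$$Ef(x+\xi-w/2)\le Ef(x+\Gamma)\le Ef(x+\xi+w/2).$$

PROOF: The variable $s_j(\xi)$ has mean zero and is bounded by $2b$. Hence

$$0\le\psi_j\le\tfrac12e^{2b}Es_j(\xi)^2\le0.51\,Es_j(\xi)^2\le3b^2.$$

It follows that $q^T\psi\le0.51J$ and

$$E\sum_jq_jw_j^2=J+\sum_jq_j\psi_j^2\le1.01J.$$

Let $\kappa=\pm1/2$ and $u=\xi+\kappa w$. Then $\|u\|\le3b$. Since $I_x$ is a nonnegative quadratic form, (6.1) gives $EI_x(u)\le2J+\frac12EI_x(w)\le3J$. Also $Eu=-\kappa\psi$ and $Ew^TH\xi=J$. By (6.5) and Lemma 2,

$$Ef(x+u)-Ef(x+\Gamma)=\kappa(J-q^T\psi)+\tfrac18Ew^THw+\rho,\qquad|\rho|\le18bJ=0.09J.$$

The first term on the right has the sign of $\kappa$ and absolute value at least $0.245J$. The second lies in $[0,0.127J]$ by (6.1). Since $0.127+0.09<0.245$, both inequalities follow. □

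PROOF OF THEOREM 1: By scaling, take $B=b$. Write $Z=\sum_i\Gamma_i$, with independent centered Gaussian $\Gamma_i$ having the covariances of the $\xi_i$. Let

$$f_i(x)=EF(x+\Gamma_{i+1}+\cdots+\Gamma_n),$$

so that $f_n=F$ and $f_{i-1}(x)=Ef_i(x+\Gamma_i)$.

Fix $\kappa=\pm1/2$. Starting from $x_0=y$, define

$$x_i=x_{i-1}+\xi_i+\kappa w^{(i)},$$

where $w^{(i)}$ is the vector of Lemma 3 for $f_i$, $x_{i-1}$ and $\xi_i$. The point $x_{i-1}$ depends only on $\xi_1,\ldots,\xi_{i-1}$. Applying Lemma 3 conditionally shows that $Ef_i(x_i)$ is nondecreasing in $i$ for $\kappa=1/2$ and nonincreasing for $\kappa=-1/2$.

Put $\Lambda=\sum_iw^{(i)}$. For either choice of $\kappa$, successive conditioning gives $Ee^{\Lambda_j}=1$. By Jensen's inequality, $E\max_j\Lambda_j\le\log p$.

The function $F$ is increasing in each coordinate, and adding a constant to all coordinates adds that constant to $F$. The two choices of $\kappa$ therefore give

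$$EF(y+Z)\le EF(y+S+\Lambda/2)\le EF(y+S)+\tfrac12\log p,$$

$$EF(y+Z)\ge EF(y+S-\Lambda/2)\ge EF(y+S)-\tfrac12\log p.$$

Since $0\le F(x)-\max_jx_j\le\log p$, the left side of (3.1) is at most $\frac32\log p=300b\log p$. □

### 6.2 Distributions and the Bootstrap

For integrable real variables, put

$$D(U,U')=\sup_x|E(U-x)_+-E(U'-x)_+|.$$

Under any coupling, $D(U,U')\le E|U-U'|$.

Let $\Psi$ be a distribution function with Lipschitz constant $g$, and let $d(U)=\sup_x|P(U\le x)-\Psi(x)|$. The test function $\{(u-x)_+-(u-x-\Delta)_+\}/\Delta$ shows that

$$P(U\le x)\le P(U'\le x+\Delta)+2D(U,U')/\Delta.$$

The same holds with $U$ and $U'$ interchanged. Optimizing over $\Delta>0$ gives

$$d(U)\le d(U')+3\{gD(U,U')\}^{1/2}.\tag{6.8}$$

We use Nazarov's inequality (Nazarov, 2003; Chernozhukov, Chetverikov and Kato, 2017b). It states that if $Z$ is centered Gaussian in $R^p$ with all variances at least $\sigma^2$, then for every $y$ the distribution function of $\max_j(Z_j-y_j)$ has Lipschitz constant at most $(\sqrt{2\log p}+2)/\sigma$.

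PROOF OF COROLLARY 1: Append an identically zero coordinate to each $\xi_i$, and give it the shift $x$. Theorem 1 then yields

$$D\{\max_j(S_j-y_j),\ \max_j(Z_j-y_j)\}\le300B\log(p+1).$$

By (6.8) and Nazarov's inequality, the result holds for the sets $\{z:z\le y\}$. Applying it to $(S,-S)$ gives closed bounded rectangles. The other rectangles are increasing limits of these. □

The same argument shows that $D(\|S\|,\|Z\|)\le CB\log p$.

PROOF OF THEOREM 2: We may assume $\delta\le1$. Let $\chi_i,\chi_i'$ be independent random signs, and put $\bar\xi=S/n$ and $T^\circ=\|\sum_i\chi_i\xi_i\|$.

Given the data, $S^*$ is a sum of $n$ independent draws from $\{\xi_i-\bar\xi\}$. It has the same covariance as $\sum_i\chi_i(\xi_i-\bar\xi)$, and both sums have summands bounded by $2B$. Apply Theorem 1 conditionally to each. Writing $D^*$ for $D$ under $P^*$, we get

$$D^*(\|S^*\|,T^\circ)\le CB\log p+\|S\|/\sqrt n.$$

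By Hoeffding's inequality, the right side has expectation at most $CB\log p$. Since $\sum_i\chi_i\xi_i$ has unconditional covariance equal to that of $S$, we also obtain

$$D(\|S^*\|,\|Z\|)\le CB\log p.\tag{6.9}$$

This unconditional bound needs no lower bound on the variances.

Let $\Psi(x)=P(\|Z\|\le x)$ and $\Psi^\circ(x)=P^*(T^\circ\le x)$. We use two independent randomizations, as in Hoeffding (1952). The vector $\sum_i(\chi_i\xi_i,\chi_i'\xi_i)$ in $R^{2p}$ has the covariance of two independent copies of $Z$. By Corollary 1,

$$|E\Psi^\circ(x)-\Psi(x)|+|E\Psi^\circ(x)^2-\Psi(x)^2|\le C\delta^{1/2}.$$

Hence $E\{\Psi^\circ(x)-\Psi(x)\}^2\le C\delta^{1/2}$. Evaluating at the quantiles of orders $1/r,\ldots,(r-1)/r$ of the continuous function $\Psi$ and using monotonicity,

$$E\sup_x|\Psi^\circ(x)-\Psi(x)|\le r^{-1}+C(r\delta^{1/2})^{1/2}.$$

Take $r=\lceil\delta^{-1/6}\rceil$. By (6.8) under $P^*$, passing from $T^\circ$ to $\|S^*\|$ adds at most $C\delta^{1/2}$ in expectation. □

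PROOF OF COROLLARY 2: Let $r_{ij}=\xi_{ij}1\{|\xi_{ij}|>2B\log(2n)\}$, $\xi_i''=r_i-Er_i$ and $\xi_i'=\xi_i-\xi_i''$. Then $\|\xi_i'\|\le4B\log(2n)$, and

$$E\{e^{|r_{ij}|/(2B)};\,r_{ij}\ne0\}\le1/n.$$

Consequently $\log Ee^{\theta\xi''_{ij}}\le1/n$ for $|\theta|\le1/(2B)$, and $\sum_i\mathrm{Var}\,\xi''_{ij}\le8B^2$. For any constants $d_i$, it follows that

$$E\Big\|\sum_id_i\xi_i''\Big\|\le2B\max_i|d_i|\,\{1+\log(2p)\}.$$

Use this with $d_i=1$, and conditionally with $d_i=W_i-1$, noting that $E\max_i|W_i-1|\le C\log(2n)$.

Also write $Z=Z'+Z''$, where $(Z',Z'')$ is Gaussian with the covariance of $\sum_i(\xi_i',\xi_i'')$. Then $E\|Z''\|\le CB\sqrt{\log p}$. Truncation thus changes each of $S$, $S^*$ and $Z$ by at most $CB\log(2n)\log p$ in expected norm. This extends (3.1) and (6.9).

The other two bounds are trivial unless $B\le\sigma/6$. In that case the truncated variances are at least $\sigma^2/4$. Apply the bounded results to the $\xi_i'$ and use (6.8). □

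### 6.3 Sufficiency

From now on, constants may depend on $k$, $K$ and the constants in A1 through A4. Let $\mathcal G$ be a grid in $[0,1]$ with mesh at most $h^3$ and $O(h^{-3})$ points. Let $[t]$ be the grid point nearest to $t$.

**LEMMA 4.** *Let $\eta_i$ be independent random Lipschitz functions, independent of the $W_i$. Suppose that $|\eta_i(t)|\le m_i(t)$ everywhere and $h|\eta_i'(t)|\le m_i(t)$ almost everywhere. Let $U$ be either $\sum_i(\eta_i-E\eta_i)$ or $\sum_i(W_i-1)\eta_i$. Then*

$$E\sup_t|U(t)-U([t])|\le\sqrt{hV},\qquad E\sup_t|U(t)|\le C(\sqrt{VL}+m_+).$$

PROOF: In both cases $EU'(t)^2\le\sum_iE\eta_i'(t)^2\le V/h^2$. The first bound follows from $|U(t)-U([t])|\le h^{3/2}(\int U'^2)^{1/2}$.

On $\mathcal G$, Hoeffding's inequality bounds the expected maximum of the first sum by $C\sqrt{VL}$. In the second sum, the first $L$ subjects contribute at most $m_+$ in expectation. Given the $\eta_i$, the remainder is a centered sum of $n$ independent draws, each bounded by $2m_+/L$, with total variance at most $V$. Bernstein's inequality completes the proof. □

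PROOF OF THEOREM 3: Since $m_i\le m_+/L$ for $i>L$, we have $V\le m_+^2+m_+M/L$. For small $Q$ this implies

$$\sqrt V/M\le2QL^{-3/2}.\tag{6.10}$$

Put

$$R_i(t)=\sum_jK_{ij}(t)X_{ij}\epsilon_{ij}+\zeta_i(t),\qquad\zeta_i(t)=\sum_jK_{ij}(t)X_{ij}X_{ij}^T\{\beta(t_{ij})-\beta_h(t)\}.$$

Then $\sum_iE\zeta_i=0$. For any fixed $t_0$,

$$\beta_h(t)-\beta(t_0)=A(t)^{-1}\sum_{i,j}K_{ij}(t)E(X_{ij}X_{ij}^T)\{\beta(t_{ij})-\beta(t_0)\}.$$

Evaluate this identity and its derivative at $t=t_0$. By A2 and A3, $\|\beta_h-\beta\|+h\|\beta_h'\|\le Ch^\nu$, and hence $\|\zeta_i(t)\|+h\|\zeta_i'(t)\|\le Ch^\nu m_i(t)$. Here and below, bounds on derivatives hold almost everywhere. The entries of $MA^{-1}$ and $h(MA^{-1})'$ are bounded.

Let $\hat A^*$ be the resampled version of $\hat A$. Lemma 4, applied entrywise, shows that

$$\hat A-A,\qquad\hat A^*-A,\qquad\sum_iR_i,\qquad\sum_iW_iR_i$$

are all $O_p(\sqrt{VL})$ uniformly in $t$. The two sums involving only the $\zeta_i$ are $O_p(h^\nu\sqrt{VL})$. Orders refer to the joint distribution of the data and the $W_i$.

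By (6.10), both matrices are invertible for all $t$ with probability tending to one, and $M\hat A^{-1}$ and $M(\hat A^*)^{-1}$ equal $MA^{-1}+O_p(Q/L)$. On that event,

$$\hat\beta-\beta_h=\hat A^{-1}\sum_iR_i,\qquad\hat\beta^*-\beta_h=(\hat A^*)^{-1}\sum_iW_iR_i.$$

Now pass to the grid by Lemma 4, and drop the first $L$ subjects at a cost of $O_p(m_+)=o_p(\sqrt{V/L})$. This gives

$$\begin{aligned}MT&=\max_{t\in\mathcal G}\Big|\sum_{i>L}\xi_i(t)\Big|+o_p(\sqrt{V/L}),\\ MT^*&=\max_{t\in\mathcal G}\Big|\sum_{i>L}(W_i-1)\xi_i(t)\Big|+o_p(\sqrt{V/L}).\end{aligned}\tag{6.11}$$

Apply Corollary 1 and Theorem 2 to the vectors $(\xi_i(t))_{t\in\mathcal G}$, with the first $L$ replaced by zero. We may take $B=Cm_+/L$ and, by A4, eventually $\sigma=\frac12\sqrt{c_0V}$. Since $\log p\le CL$, we have $\delta\le CQ\to0$.

The distribution of the first maximum in (6.11) and the conditional distribution of the second are therefore uniformly close to the same $\Psi$. Its Lipschitz constant is $O(\sqrt{L/V})$, so the remainders in (6.11) have no effect. This proves (4.1).

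It also shows that $\Psi(M\hat c_\alpha)\to1-\alpha$ in probability. Bracketing $M\hat c_\alpha$ between deterministic quantiles of $\Psi$ gives (4.2). Under the bias condition, replacing $\beta_h$ by $\beta$ adds another term $o(\sqrt{V/L})$ to (6.11).

In the case of exponential tails, the stated condition implies $Q\to0$, and only the sums involving the $\epsilon_{ij}$ need a new argument. Their grid errors are bounded as before, since that step used only second moments. By convexity, their summands satisfy Corollary 2 with $B=Cm_1$. The extended forms of (3.1) and (6.9) bound their expected maxima by

$$C\{\sqrt{VL}+m_1L\log(2n)\}=O(\sqrt{VL}).$$

Thus (6.11) holds with all subjects retained, and Corollary 2 finishes the proof. □

### 6.4 Necessity

PROOF OF THEOREM 4: For these designs, $m_i\asymp n_ih$, $M\asymp Nh$ and $V\asymp h^2\sum_in_i^2$. Hence (4.3) is equivalent to $Q\to0$, and Theorem 3 shows that (a) implies (b) and (c).

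Suppose that (a) fails. Put

$$a_i=n_i/N,\qquad a_+=a_1+\cdots+a_L,\qquad\tau^2=\sum_ia_i^2.$$

It suffices to work along a subsequence on which

$$\tau/\sqrt L=O(a_+).\tag{6.12}$$

Take $k=0$, $X\equiv1$ and $\beta\equiv0$. Then A2 and A3 hold.

Suppose first that $a_1$ is bounded away from zero along a further subsequence. Let $\epsilon_1$ be constant in time, with values $0,1,-1$ and probabilities $\frac12,\frac14,\frac14$, and let all other errors vanish. Then A1 and A4 hold and $P(T=0)=1/2$. On the event $T=0$ we have $T^*\equiv0$ and the band covers. Thus (4.1) and (4.2) both fail.

We may therefore assume $a_1\to0$. Then $\tau\to0$, and $\bar W=\sum_ia_iW_i=1+O_p(\tau)$. Write $a_i^*=a_iW_i/\bar W$.

*Step 1: the error process.* Let $r=\lfloor L/2\rfloor$ and $p_0=\lfloor h^{-1/2}\rfloor$. Divide $[0,1]$ into $p_02^r$ equal cells, indexed by pairs $(z,v)$ with $1\le z\le p_0$ and $v\in\{-1,1\}^r$. For small $h$, each cell has length at least $4h$. On cell $(z,v)$ put

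$$\epsilon_i(t)=\lambda\chi_{iz}+v^T\omega_i.$$

The $\chi_{iz}$ are independent random signs, and $\lambda\in(0,1]$ is a constant to be chosen. The $\omega_i\in R^r$ are independent symmetric vectors with $\|\omega_i\|_1\le1$, independent of the signs.

Assumption A1 holds. A window meets at most two cells, so

$$\mathrm{Var}\sum_jK_{ij}(t)\epsilon_{ij}\ge\tfrac12\lambda^2\Big\{\sum_jK_{ij}(t)\Big\}^2,$$

which gives A4. For any real $d_i$,

$$\sup_t\Big|\sum_id_i\epsilon_i(t)\Big|=\lambda\max_z\Big|\sum_id_i\chi_{iz}\Big|+\Big\|\sum_id_i\omega_i\Big\|_1.\tag{6.13}$$

*Step 2: removing the kernel.* Put $g(t)=\int_0^1K\{(t-u)/h\}\,du\in[h/2,h]$ and

$$\bar\epsilon_i(t)=g(t)^{-1}\int_0^1K\{(t-u)/h\}\epsilon_i(u)\,du.$$

This is a convex combination of at most two cell values, with weights that do not depend on $i$. At the midpoint of a cell it equals the value on that cell. Hence (6.13) also holds for the $\bar\epsilon_i$.

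For any $\phi$, the sum $\sum_j\phi(t_{ij})$ differs from $n_i\int_0^1\phi$ by at most the total variation of $\phi$. Therefore

$$\sum_jK_{ij}(t)=n_ig(t)\{1+O(L^{-2})\},\qquad\sum_jK_{ij}(t)\epsilon_{ij}=n_ig(t)\bar\epsilon_i(t)+e_i(t),$$

where the $e_i$ are independent and centered, with $|e_i|\le C$ and $|e_i'|\le Cn_i$.

By the grid argument of Lemma 4 and Hoeffding's inequality, applied conditionally on the $W_i$, both $\sum_ie_i$ and $\sum_iW_ie_i$ are uniformly $O_p(\sqrt{nL}+h^{3/2}N\tau)$. After division by $Nh$ this is $o_p(\tau/\sqrt L)$, because $Nh\ge nL^2$ and $\tau\ge n^{-1/2}$.

Hoeffding's inequality also shows that $\sum_ia_i\bar\epsilon_i$ and $\sum_ia_i^*\bar\epsilon_i$ are uniformly $O_p(\tau\sqrt L)$. The factors $1+O(L^{-2})$ therefore contribute $o_p(\tau/\sqrt L)$. By (6.12) and (6.13),

$$\begin{aligned}T&=\lambda T_0+\Big\|\sum_ia_i\omega_i\Big\|_1+o_p(a_+),\\ T^*&=\lambda T_0^*+\Big\|\sum_i(a_i^*-a_i)\omega_i\Big\|_1+o_p(a_+),\end{aligned}\tag{6.14}$$

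where $T_0=\max_z|\sum_ia_i\chi_{iz}|$ and $T_0^*=\max_z|\sum_i(a_i^*-a_i)\chi_{iz}|$.

*Step 3: a common location for $T_0$ and $T_0^*$.* Let $\tau_1^2=\sum_{i>L}a_i^2\le a_+/L$. The maximum of the absolute values of $p_0$ independent $N(0,\tau_1^2)$ variables has mean $\mu=O(\tau_1\sqrt L)$. Its standard deviation is $O(\tau_1/\sqrt L)$, which is $O(a_+)$ by (6.12).

Apply Theorem 1 and (6.9) to the subjects $i>L$, with $B=a_+/L$. Since $|x-\mu|=2(x-\mu)_+-x_++\mu$ for $x\ge0$, both

$$\max_z\Big|\sum_{i>L}a_i\chi_{iz}\Big|\quad\text{and}\quad\max_z\Big|\sum_{i>L}(W_i-1)a_i\chi_{iz}\Big|$$

have expected distance $O(a_+)$ from $\mu$. Restoring the first $L$ subjects costs $O_p(a_+)$.

Next, $a_i^*-a_i=a_i\{(W_i-1)-(\bar W-1)\}/\bar W$, so the normalization costs $O_p\{\tau(\mu+a_+)\}$. This is $O_p(a_+)$, because $\tau\le a_++\tau_1$ and $\tau_1^2\le a_+/L\le1/L$. Hence

$$T_0=\mu+O_p(a_+),\qquad T_0^*=\mu+O_p(a_+).\tag{6.15}$$

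Neither variable depends on $\lambda$.

*Step 4: general visit counts.* For $i\le\min(r,n)$, let $\omega_i$ be the $i$th unit vector with a random sign. Let the other $\omega_i$ be zero. Put $a'=a_1+\cdots+a_r\ge a_+/3$. The two $\ell_1$ norms in (6.14) are $a'$ and $\Xi+o_p(a_+)$, where

$$\Xi=\sum_{i\le\min(r,n)}a_i|W_i-1|.$$

The variable $\Xi$ is independent of the data. Since $E|W_i-1|=2(1-1/n)^n\le2/e$, Markov's inequality gives $P(\Xi\le0.9a')\ge0.18$.

Let $x_0=\lambda\mu+0.95a'$. By (6.14) and (6.15), we can fix $\lambda$ so small that, eventually,

$$T>x_0\quad\text{and}\quad T^*\le\lambda\mu+\Xi+0.05a'$$

outside an event of joint probability at most $0.001$. Thus $P(T\le x_0)\le0.001$. By Markov's inequality, $P^*(T^*\le x_0)\ge0.1$ with probability at least $0.98$. This contradicts (4.1). It also gives $P(T\le\hat c_{0.9})\le0.021$, which contradicts (4.2).

*Step 5: equal visit counts.* Now $a_i=1/n$, $\bar W=1$ and $a_+=\min(L,n)/n$. So (4.3) means $n/L^3\to\infty$, and $n=O(L^3)$ implies (6.12).

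Put $\vartheta=\min\{1,r/(10n)\}$, so that $\vartheta\asymp a_+$ and $n\vartheta\to\infty$. Let each $\omega_i$ be zero with probability $1-\vartheta$, and otherwise uniform on the $2r$ signed unit vectors. The subjects are then identically distributed.

Counting the subjects that occupy a coordinate alone gives

$$E\Big\|\sum_i\omega_i\Big\|_1\ge n\vartheta(1-\vartheta/r)^{n-1}\ge0.9\,n\vartheta.$$

By the Efron–Stein inequality, the variance of this norm is at most $2n\vartheta$. On the other hand,

$$\Big\|\sum_i(W_i-1)\omega_i\Big\|_1\le\sum_i|W_i-1|\,\|\omega_i\|_1=\{2/e+o_p(1)\}n\vartheta.$$

The last equality follows from Chebyshev's inequality given the $W_i$, because $n^{-1}\sum_i|W_i-1|\to2/e$ in probability and $E\sum_i(W_i-1)^2\le n$.

Take $x_0=\lambda\mu+0.8\vartheta$, and note that $2/e<0.8<0.9$. Given $\gamma'>0$, (6.14) and (6.15) allow us to fix $\lambda$ so that eventually $P(T\le x_0)\le\gamma'$ and $P(T^*>x_0)\le\gamma'$. By Markov's inequality, $P(\hat c_\alpha>x_0)\le\gamma'/\alpha$. Hence

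$$P(T\le\hat c_\alpha)\le\gamma'(1+1/\alpha),$$

which is at most $\gamma$ for small $\gamma'$. □
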